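# A Polynomial-Time Approximation Scheme for Odd Cycle Transversal in Circle Graphs, with an Application to Two-Layer Via Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the problem of routing weighted two-terminal nets, with terminals on the boundary of a disc, on two planar layers so as to minimize the weight of the nets left unrouted. This is the minimum weight odd cycle transversal problem in circle graphs. It is NP-hard, and the best guarantee previously known to us is the ratio $O(\sqrt{\log n})$ that holds for all graphs. We show that, for every fixed $\epsilon>0$, a solution within a factor of $1+\epsilon$ of the optimal can be found in deterministic polynomial time. Approximation schemes follow for two-layer topological via minimization for such nets, and for deleting edges of an ordered graph so that the rest fit on two pages. The guarantee on unrouted weight extends to nets with any fixed number of terminals.

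## INTRODUCTION

Hochbaum and Pathria [8] analyze the greedy approach to covering as much weight as possible with $k$ structured subsets. One of their applications is topological planar routing, in which each subset is a set of nets that fits on one layer without crossings [5]. A best single layer can be found in polynomial time [15], so with two layers the greedy approach routes at least $3/4$ of the optimal weight.

In this application the cost comes from the nets that are *not* covered, since each needs a via. A guarantee on coverage says little about that cost. Suppose that four nets have weights $2,1,1,2$ and that only consecutive nets cross. All four fit on two layers, yet the greedy approach leaves one unrouted. This paper studies the uncovered weight directly.

Cut the boundary of the disc and lay it on a line. A net becomes a *chord*, whose *span* is the closed interval between its endpoints. One chord *contains* another if its span contains the other's. Two chords *cross* if their spans meet and neither contains the other. A *routing* is a set of chords, each assigned to layer 0 or layer 1, in which no two chords on the same layer cross.

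INSTANCE: A set $U$ of $n$ chords whose endpoints are the distinct terminals $1,\ldots,2n$, and a weight $w(c)\ge0$ for each chord.

OPTIMIZATION PROBLEM: Find a routing $Y\subseteq U$ that minimizes $w(U-Y)$.

We denote the optimal value by OPT. The problem goes back to the work of Hsu [9] and Marek-Sadowska [11] on via minimization, and Sarrafzadeh and Lee [13] proved it NP-hard. It asks for a minimum weight odd cycle transversal of the crossing graph. It can therefore be approximated within $O(\sqrt{\log n})$ [2], and with unit weights it is fixed-parameter tractable in OPT [12]. Agrawal et al. [3] study it as edge deletion in ordered graphs, and solve it exactly when a fixed number of points meet all spans. We know of no earlier constant-factor approximation. We will show (Theorem 2) that a routing with

$$w(U-Y)\le(1+\epsilon)\,\mathrm{OPT}$$

can be found in polynomial time for every fixed $\epsilon>0$.

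A common way to obtain an approximation scheme is to discard a small fraction of an optimal solution and recover the rest by dynamic programming [1, 4]. We cannot afford this, because the routed weight may be arbitrarily larger than OPT. Instead, when a subproblem is divided, we let the two parts decide *independently* whether to route the chords that join them. The accounting is exact for every chord of the optimal routing. It errs only on chords that the optimum rejects, and we show that these errors can be confined to an $\epsilon$ fraction of the rejected weight.

Several familiar ideas are used. Dynamic programming over all regions of bounded complexity follows Adamaszek and Wiese [1]. We use Baker's shifting argument [4] and the planar separator theorem [10]. Lemma 3 is a bounded-degree merging argument of the kind used by Guillemot and Marx [7]. Theorem 1 is analogous to fractional treewidth-fragility (see [6]), except that only chords may be removed and the line itself may not be cut.

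Section 1 gives the algorithm. Section 2 proves a decomposition theorem for routings, and Section 3 uses it to establish the performance guarantee. Section 4 presents applications, and Section 5 is a summary.

## 1. A SPLITTING ALGORITHM

A *box* is the set of all chords of $U$ with one endpoint in an interval $I$ and the other in an interval $J$, where $I=J$ is allowed. Fix an integer $M$. A *state* is a triple $(S,B_0,B_1)$, where $S$ is a nonempty union of at most $M$ intervals of terminals and each $B_\pi$ is a union of at most $M$ boxes. The set $B_\pi$ lists the chords still permitted on layer $\pi$. The *initial state* is $(\{1,\ldots,2n\},U,U)$.

Consider two states $(S^1,B^1_0,B^1_1)$ and $(S^2,B^2_0,B^2_1)$ such that $S^1,S^2$ partition $S$. Let $G_\pi$ be the set of chords in $B^1_\pi\cup B^2_\pi$ that join $S^1$ to $S^2$. The two states form a *split* of $(S,B_0,B_1)$ if

- (S1) $B^1_\pi\cup B^2_\pi\subseteq B_\pi$ for $\pi=0,1$;
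- (S2) $G_0\cap G_1=\emptyset$;
- (S3) for $\pi=0,1$, no chord of $B^1_\pi-G_\pi$ crosses a chord of $B^2_\pi-G_\pi$.

A state with a single terminal *accepts* the chord at that terminal if the chord belongs to $B_0\cup B_1$. The algorithm is shown in Figure 1.

```
for each state σ = (S, B0, B1), in order of increasing |S| do
    if S is a single terminal, with chord c, then
        f(σ) ← w(c) if σ accepts c, and 0 otherwise
    else
        f(σ) ← max of f(σ1) + f(σ2) − w(G0 ∪ G1) over splits (σ1, σ2) of σ
end
trace an optimal tree of splits from the initial state
output the chords accepted at both of their terminals
```

**Figure 1.** The splitting algorithm.

There are $n^{O(M)}$ states, so the algorithm performs $n^{O(M)}$ operations. The *value* of a tree of splits is the total weight accepted at its leaves, less the sum of $w(G_0\cup G_1)$ over its splits. The algorithm finds a tree of maximum value.

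LEMMA 1: In any tree of splits, the chords accepted at both terminals form a routing whose weight is at least the value of the tree.

PROOF: The terminals of a chord $c$ are separated at exactly one split. If $c\in B_\pi$ at either of its leaves, then $c\in G_\pi$ at that split, by (S1). Hence $c$ contributes $w(c)$ to the value if it is accepted twice, and at most 0 otherwise. In the first case, (S2) shows that both leaves permit $c$ on the same unique layer $\pi$, to which we assign it. By (S1), $c\in B_\pi$ in every state that contains one of its terminals.

Let $c$ and $c'$ both be assigned to layer $\pi$, and take a minimal state of the tree that contains a terminal of each. By minimality, one child contains terminals of $c$ but not of $c'$, and the other contains terminals of $c'$ but not of $c$. Neither chord belongs to $G_\pi$ at this split, so they do not cross, by (S3). □

## 2. DECOMPOSING A ROUTING

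A *decomposition* of a routing $Y$ is a rooted binary tree whose leaves are the chords of $Y$. It has *width* at most $D$ if, for every node, the endpoints of the chords below that node form at most $D$ runs of consecutive endpoints of $Y$. We show in Theorem 1 that every routing has a decomposition of bounded width once a small fraction of its weight is set aside. The constructions of this section are used only in the analysis.

Let $a$ and $b$ be chords on the same layer, where $a$ contains $b$ and possibly $a=b$. They determine two *feet*: the closed interval between their left endpoints, and the closed interval between their right endpoints. The chords of that layer that join the two feet form a *ribbon*.

LEMMA 2: A chord on the layer of a ribbon that has an endpoint in one of its feet either lies within that foot or belongs to the ribbon.

PROOF: Otherwise it crosses $a$ or $b$. □

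In the rest of this section, number the endpoints of the routing by consecutive integers. A *gap* is a half-integer between two consecutive endpoints. A set $Z$ of gaps divides the line into *blocks*. A chord is *internal* for $Z$ if its endpoints lie in one block, and *external* otherwise. The chords of one layer that join two given blocks, if there are any, form a ribbon called a *bundle*. By Lemma 2, the feet of the bundles on one layer are pairwise disjoint.

The *degree* of a block is the number of other blocks joined to it by chords. Drawing the layers on opposite sides of the line and contracting the blocks shows that the graph of blocks is planar, even if consecutive blocks are also joined.

LEMMA 3: Let $Z$ have $z$ blocks. Starting from the set of all gaps, one can remove gaps one at a time, keeping all degrees at most 24, until a set $Z'\supseteq Z$ with fewer than $2z$ blocks remains.

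PROOF: Initially all degrees are 1. Remove a gap outside $Z$ whenever the degrees of its two blocks sum to at most 24. This increases the degree of no other block. Suppose that the process stops with $m$ blocks. The degrees sum to at most $6m$, and each of the $m-z$ remaining gaps outside $Z$ has degree sum at least 25. Thus $25(m-z)\le12m$, and $m<2z$. □

### 2.1. Removing Grids

An *$(h,v)$-grid* consists of chords $c_{i,j}$, for $1\le i\le h$ and $1\le j\le v$, and pairwise disjoint intervals $I_0,\ldots,I_h$, called *rows*, with the following properties.

- The chords $c_{i,1},\ldots,c_{i,v}$, which form *tier* $i$, lie on one layer and join $I_{i-1}$ to $I_i$. Consecutive tiers lie on different layers.
- Let the *cell* of *column* $j$ in $I_i$ be the interval between the endpoints of $c_{i,j}$ and $c_{i+1,j}$ in that row. It is a single point if $i=0$ or $i=h$. The cells of a row are disjoint and occur in increasing or decreasing order of $j$.

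We take each row to be the convex hull of its cells. The rows may occur along the line in any order. A *subgrid* is obtained by keeping consecutive tiers and consecutive columns. To *trim* a grid is to drop its first and last tiers and its first and last columns.

A grid *avoids* $Z$ if no row contains a gap of $Z$. In that case each tier is either wholly internal or contained in one bundle.

Let $Z^+$ consist of $Z$ and the gaps immediately outside the two ends of each foot of each bundle. Write $Z^{(s)}$ for the result of applying this operation $s$ times.

LEMMA 4: If a grid avoids $Z$, then the trimmed grid avoids $Z^+$.

PROOF: Otherwise a trimmed row contains an end $y$ of the foot of a bundle. One of the two original tiers at that row is on the layer of this bundle, and $y$ lies strictly between endpoints of the first and last chords of that tier. The chord at $y$ is external, so by Lemma 2 it joins the same two rows as the tier. The tier therefore belongs to the bundle, and $y$ is not an end of the foot. □

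LEMMA 5: For every routing and every $d\ge1$ there is a sequence $\emptyset=Q_0\subset Q_1\subset\cdots$, adding one gap at a time and ending with all gaps, that has the following property. For each $v\ge1$, every $(5d,\,75^{5d+1}(v+2d))$-grid contains a $(d,v)$-subgrid that avoids some $Q_\tau$ and has all its tiers external for $Q_\tau$.

PROOF: Apply Lemma 3 with $Z=\emptyset$ and reverse the process. This gives $\emptyset=P_0\subset P_1\subset\cdots$ with all degrees at most 24. To obtain the sequence $Q$, list the gaps of $P_1^{(d)}$, then the new gaps of $P_2^{(d)}$, and so on.

Given the grid, let $t$ be the first index for which no block of $P_t$ contains a whole row. Each block of $P_t$ meets at most two rows, since a block meeting three contains the middle one. Also, some row lies in a block of $P_{t-1}$, and so contains just one gap of $P_t$. Keep the columns whose cells lie on the more populous side of that gap.

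Suppose that the cells of $75u$ consecutive columns lie in one block in some row. Their chords to an adjacent row end in at most 25 blocks, in monotone order, so $3u$ consecutive ones end in the same block. After the first and last of these columns are dropped, at least $u$ columns have their whole cells in that block. Proceeding row by row, we obtain a $(5d,v+2d)$-subgrid that avoids $P_t$.

Trim this subgrid $d$ times. By Lemma 4, the resulting $(3d,v)$-grid avoids

$$Q_\tau=\bigcup_{s\le t}P_s^{(d)}.$$

Renumber its rows $I_0,\ldots,I_{3d}$. If tiers $d+1,\ldots,2d$ are external for $P_t^{(d)}$, we are done. Otherwise one of them, say tier $i$, is internal. We claim that

$$I_{i-1-s}\text{ and }I_{i+s}\text{ lie in one block of }P_t^{(d-s)}\qquad(0\le s<d).$$

This holds for $s=0$. Suppose that it holds for $s$. The block of $P_t$ containing these two rows meets no other row, so tiers $i-1-s$ and $i+s+1$ are external for $P_t$. They lie on the same layer. Their endpoints in these two rows must lie in the same foot of a bundle of $P_t^{(d-s-1)}$, since distinct feet are separated by $P_t^{(d-s)}$. Their other endpoints then lie in the opposite foot, which proves the claim for $s+1$.

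The argument also shows that tiers $i+1,\ldots,i+d$ are external for $P_t$. They form the required subgrid. □

We next define *walks* on the chords external for a set $Z$. Suppose that a walk leaves a chord through its endpoint $x$. If $x$ lies in a foot of a bundle on the other layer, the walk moves to the chord of that bundle whose endpoint is nearest to $x$ on the left, and leaves that chord through its other endpoint. Otherwise the walk stops. Two walks start at each external chord, one through each endpoint.

In a grid, let $R_i[j,j']$ be the ribbon determined by $c_{i,j}$ and $c_{i,j'}$.

LEMMA 6: Suppose that an $(h,v)$-grid avoids $Z$, that tier $i<h$ is external, and that $1<j\le j'<v$. Consider the walks that leave chords of $R_i[j,j']$ through $I_i$.

(a) If tier $i+1$ is external, each walk moves to a chord of $R_{i+1}[j-1,j'+1]$ and leaves it through $I_{i+1}$.

(b) If tier $i+1$ is internal, the walks all stop or all make the same move.

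The same statements hold in the direction of decreasing $i$.

PROOF: All these walks leave through points in the foot of $R_{i+1}[j-1,j'+1]$ in $I_i$. In case (a), this ribbon is part of a bundle, and the statement follows from the definition of a walk. In case (b), Lemma 2 shows that this foot contains no endpoint of an external chord on the layer of tier $i+1$. The next move therefore does not depend on the point. □

LEMMA 7: For every $\eta\in(0,1)$ there are $h$ and $v$ such that, from every weighted routing, one can delete at most an $\eta$ fraction of the weight and leave no $(h,v)$-grid.

PROOF: Choose $L$ with $2(1-\eta/2)^L\le\eta/2$, and set

$$\Lambda=4^L,\qquad v_1=2\Lambda+(4\Lambda+2)^\Lambda(2\Lambda+1),\qquad h=15\Lambda,\qquad v=75^{h+1}(v_1+6\Lambda).$$

Take the sequence of Lemma 5 with $d=3\Lambda$. A chord is *born* at the first time $u$ at which it is external for $Q_u$. By *its walks* we mean the two walks for $Q_u$ that start at it.

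The chords born at time $u$ on one layer form a single bundle of $Q_u$. Two distinct chords of this bundle *clash* if a walk of one reaches the other within $\Lambda$ steps. Scan the bundle from the outside inward, and divide it greedily into maximal consecutive sets without a clash. Call these sets *classes*.

Mark each class independently with probability $\eta/2$. Delete a chord if its class is marked. Delete it also if one of its walks visits at least $L$ distinct classes, counting its own, and the first $L$ of them are all unmarked. Each chord is deleted with probability at most $\eta$. It suffices to show that every $(h,v)$-grid loses a chord, whatever the marks are.

By Lemma 5, such a grid contains a $(3\Lambda,v_1)$-subgrid that avoids some $Q_\tau$ and is external for $Q_\tau$. Fix one of its tiers $i$ with $\Lambda<i\le2\Lambda$, and put $R=R_i[\Lambda+1,v_1-\Lambda]$. Because the rows avoid $Q_\tau$, all chords of $R$ are born at the same time $u\le\tau$.

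Apply Lemma 6 with $Z=Q_u$. During their first $\Lambda$ steps, the walks from $R$ in a given direction pass through ribbons of other tiers until they meet an internal tier. From then on they coincide. Thus at most $2\Lambda$ chords of $R$ are reached in these steps, and $R$ can be divided into at most $4\Lambda+1$ consecutive sets without a clash. At most one class begins in each such set, so $R$ meets at most $4\Lambda+2$ classes.

Restricting the columns once for each of the middle $\Lambda$ tiers, we obtain a $(\Lambda,2\Lambda+1)$-subgrid in which the whole ribbon of each tier lies in one class.

Between two tiers of this subgrid that have the same class, there must be a tier born strictly later. Otherwise, by Lemma 6(a), a walk of the middle chord of one would reach the ribbon of the other in fewer than $\Lambda$ steps, giving a clash within a class.

Consequently, in any consecutive set of these tiers, the class of a latest-born tier occurs only once. Removing that tier and applying induction to both sides shows that consecutive tiers using $m$ classes number at most $2^m-1$. Our $4^L$ tiers therefore use more than $2L$ classes.

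Let $c$ be the middle chord of a latest-born tier. By Lemma 6(a), its two walks traverse the ribbons of all the tiers, so one of them visits $L$ distinct classes before leaving the subgrid. If one of the first $L$ classes is marked, a tier is deleted. If none is marked, $c$ is deleted. □

### 2.2. Routings without Grids

We use the following form of the planar separator theorem [10]. The vertices of an $m$-vertex planar graph with nonnegative vertex weights can be partitioned into sets $\mathcal A,\mathcal B,\mathcal C$ so that no edge joins $\mathcal A$ to $\mathcal B$, each of these two sets has at most $2/3$ of the weight, and $|\mathcal C|\le\sqrt{8m}$.

For a set $A$ of endpoints, let $\partial A$ be the set of gaps that have exactly one neighboring endpoint in $A$.

LEMMA 8: For all $h$ and $v$ there is a $K$ with the following property. If a routing has no $(h,v)$-grid and $Z$ has $z$ blocks, then there is a set $A$ of endpoints such that

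(a) no chord external for $Z$ has exactly one endpoint in $A$;

(b) $|\partial A|\le K\sqrt z$;

(c) $A$ and its complement each consist of at most $2z/3+K\sqrt z$ blocks of $Z\cup\partial A$.

PROOF: Implied constants depend on $h$ and $v$. Take $Z'$ from Lemma 3. Unless stated otherwise, blocks and bundles refer to $Z'$. Give weight 1 to the first block within each block of $Z$, and weight 0 to the others. Apply the separator theorem to the graph of blocks, with consecutive blocks joined. Let $A_0$ be the union of the blocks in $\mathcal A\cup\mathcal C$. It has $O(\sqrt z)$ boundary points. We enlarge it by following chords outward.

For each layer $\pi$, define an involution $\varphi_\pi$ on the feet of its bundles. It exchanges the endpoints of each external chord and is extended by linear interpolation. Thus it maps each foot decreasingly onto the opposite foot.

A *start* is a pair $(x_0,\pi)$, where $x_0$ is a real point of $A_0$ and $\varphi_\pi(x_0)$ is defined and lies outside $A_0$. Its *orbit* is

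$$x_0,\qquad x_1=\varphi_\pi(x_0),\qquad x_2=\varphi_{1-\pi}(x_1),\qquad\ldots,$$

continued while the next point is defined and outside $A_0$, but not beyond $x_h$. Its *itinerary* is the sequence of bundles used.

Every orbit begins in a block of $\mathcal C$, and degrees are bounded, so there are $O(\sqrt z)$ itineraries. The starts whose itinerary begins with a given sequence form an interval. Hence the starts can be divided into $O(\sqrt z)$ intervals on each of which the itinerary is constant.

Fix an itinerary of length $h$. Let $J_0$ be its interval of starts, and let $J_1,\ldots,J_h$ be the successive images. We claim that these intervals are disjoint. Suppose that $x_i=x'_j$ for two of their orbits, with $i<j$.

- If $j-i$ is even, tracing both orbits backward gives $x_0=x'_{j-i}$. This is impossible, since $x'_{j-i}\notin A_0$.
- If $j-i$ is odd, tracing the first forward and the second backward gives $x_s=x'_{s+1}$ for some $s$. This is impossible, since $J_s$ and $J_{s+1}$ lie in different blocks.

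Let $E_i$ be the finite set of starts in $J_0$ for which $x_{i-1}$ and $x_i$ are the endpoints of a chord. Scan $J_0$ from left to right, completing a piece as soon as it has met all of $E_1,\ldots,E_h$. Fewer than $v$ pieces are completed, since $v$ pieces would supply the columns of an $(h,v)$-grid. Call the right ends of the completed pieces *exceptional*.

Each piece, including the final incomplete one, misses some $E_i$ once its exceptional point is removed. Choose such an $i$, and shorten the nonexceptional orbits of that piece so that they end at $x_{i-1}$. Do this for every itinerary of length $h$.

Let $A$ consist of the endpoints that lie in $A_0$ or on one of the resulting orbits. It is a union of $O(\sqrt z)$ intervals. Suppose that an external chord has exactly one endpoint in $A$. That endpoint must be the last point of an orbit, and the chord must continue the orbit to a point outside $A_0$. Orbits were shortened only at steps that are not chords, so this orbit is exceptional. There are thus $O(\sqrt z)$ such chords. Add their other endpoints to $A$. Now (a) and (b) hold.

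For (c), every block of $Z\cup\partial A$ begins either at a gap of $\partial A$ or at the first endpoint of a block of $Z$. Those first endpoints that are outside $A$ lie in $\mathcal B$, so there are at most $2z/3$ of them. Those in $A$ lie in $\mathcal A$ or in one of the $O(\sqrt z)$ blocks within distance $h+1$ of $\mathcal C$. □

THEOREM 1: For every $\delta\in(0,1)$ there is a $D$ such that every routing $Y$ with nonnegative weights contains a subset $Y'$, with $w(Y-Y')\le\delta w(Y)$, that has a decomposition of width at most $D$.

PROOF: Apply Lemma 7 with $\eta=\delta/2$. Let $q=\lceil2/\delta\rceil$, take $K$ from Lemma 8, and choose $D$ so that $qK\sqrt{2D}\le D/3-2$. The theorem follows from the case $Z=\emptyset$ of the following claim.

*If $Y$ has no $(h,v)$-grid and $Z$ has $z\le D$ blocks, then one can delete at most $1/q$ of the weight of the internal chords so that the rest has a decomposition of width at most $D$, even when runs are also broken at the gaps of $Z$.*

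We use induction on $|Y|$. The case $|Y|\le1$ is immediate.

If $z\le D-2$, make any chord $c$ a child of the root. Obtain the other child by applying the claim to $Y-c$, with the line cut at $Z$ and at the two endpoints of $c$.

Suppose that $z\ge D-1$, and put $Z_0=Z$. For $i=1,\ldots,q$, apply Lemma 8 to $Z_{i-1}$ to obtain $A_i$, and put $Z_i=Z_{i-1}\cup\partial A_i$. The number of blocks remains at most $2D$.

Let $X_i$ be the set of chords with exactly one endpoint in $A_i$. These chords are internal for $Z_{i-1}$ and external for $Z_i$, so the sets $X_i$ are disjoint. Delete the lightest one, $X_i$. Its weight is at most $1/q$ of the weight of the chords that are internal for $Z$ and external for $Z_q$.

The remaining chords form a set $Y_1$ inside $A_i$ and a set $Y_2$ outside it. Each of $A_i$ and its complement consists of at most

$$2D/3+qK\sqrt{2D}\le D-2$$

blocks of $Z_q$. Since $z\ge D-1$, neither contains all endpoints, so both $Y_1$ and $Y_2$ are smaller than $Y$. Apply the claim to each, with the line cut at $Z_q$, and join the nonempty trees under a common root.

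Because $\partial A_i\subseteq Z_q$, no run on one side is interrupted by an endpoint of the other. The further deletions are charged to chords internal for $Z_q$, which have not yet been charged. □

## 3. ANALYSIS OF THE SPLITTING ALGORITHM

We return to the instance $U$ and its terminals $1,\ldots,2n$, and fix a routing $Y\subseteq U$. Ribbons are always taken in $Y$. The *range* of a ribbon is the box of all chords of $U$ that join its feet.

Condition (S2) will require ranges on different layers to be disjoint. To arrange this, define the *depth* $d(c)$ of $c\in Y$ as the greatest length of a sequence in $Y$ that ends with $c$, alternates between the layers, and has each chord containing the next. The *level* of a terminal is the greatest depth of a chord of $Y$ whose span contains it, or 0 if there is none.

LEMMA 9: (a) If $c,c'\in Y$ and $c$ contains $c'$, then $d(c')\ge d(c)$, with strict inequality if their layers differ.

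(b) The endpoints of $c\in Y$ have level $d(c)$ or $d(c)+1$.

(c) If two ribbons lie on different layers and the depth is constant on each, then their ranges are disjoint.

PROOF: For (a), take a longest sequence ending with $c$, and either replace $c$ by $c'$ or append $c'$.

For (b), the level is clearly at least $d(c)$. Suppose that an endpoint of $c$ lies in the span of a chord of depth $\ell\ge2$. That chord or its predecessor in a longest sequence is on the layer of $c$, and so contains $c$. By (a), $d(c)\ge\ell-1$.

For (c), if the ranges had a common chord, the outermost chord of each ribbon would contain the innermost chord of the other. By (a), each depth would exceed the other. □

We identify a node of a tree on the terminals with the set of terminals below it. A chord *leaves* a set if exactly one of its endpoints is in the set.

LEMMA 10: For every $\delta\in(0,1)$ there is a $C$ with the following property. For every routing $Y\subseteq U$ and all weights $\mu\ge0$ on $Y$, there are a set $F\subseteq Y$ with $\mu(F)\le2\delta\mu(Y)$ and a binary tree $T$ whose leaves are the terminals, such that for every node $S$:

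(a) $S$ is a union of at most $C$ intervals;

(b) at most $C$ chords of $Y-F$ leave $S$;

(c) the chords of $Y$ that leave $S$ have at most $C$ different depths.

PROOF: Take $Y'$ and $D\ge2$ from Theorem 1, applied with weights $\mu$. Let $q=\lceil1/\delta\rceil$. Choose a residue $\rho$ so that the chords with $d(c)\equiv\rho-1\pmod q$ have weight at most $\mu(Y)/q$. Let $F$ consist of these chords and $Y-Y'$.

For $j\equiv\rho\pmod q$, a *$j$-zone* is a maximal interval of terminals of level at least $j$. For $j\le0$, the only $j$-zone is the set of all terminals. The *atoms* of a $j$-zone are the $(j+q)$-zones it contains and its remaining single terminals.

Say that a chord of $Y-F$ *belongs* to a $j$-zone if it has an endpoint there and its depth is between $j$ and $j+q-2$. Its whole span then lies in the zone. By Lemma 9(b), its endpoints are single-terminal atoms.

We build a tree on the atoms of each zone. Restrict the decomposition of $Y'$ to the chords belonging to the zone; this does not increase its width. Attach every other atom to the nearest endpoint of such a chord on its left, or to the first such endpoint if there is none on its left. Every node is now a union of at most $D$ intervals.

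A leaf of this decomposition has become a pair of intervals, each containing one endpoint of its chord. Split off the other atoms one at a time from the ends of these intervals, and finally separate the two endpoints. If no chord belongs to the zone, simply split off its atoms from left to right. To obtain $T$, start with the largest $j\le0$ in the residue class and substitute these trees recursively for the zones.

Property (a) holds with bound $D$. Let $S$ be a union of atoms of a $j$-zone. A chord of $Y$ that leaves $S$ has depth at least $j-1$, by Lemma 9(b). Its depth is at most $j+q-1$, since otherwise it would lie within one atom. This gives (c) with bound $q+1$.

If this chord is not in $F$, it belongs to the zone. In the tree of the zone it then leaves only the two nodes formed by its own endpoints. This gives (b). □

For $x\in U-Y$, let $a_\pi(x)$ be the innermost chord of $Y$ on layer $\pi$ that contains $x$, if there is one.

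LEMMA 11: Suppose that $F$ and $T$ satisfy (a)–(c) of Lemma 10. For some $M$ bounded by a polynomial in $C$, there is a tree of splits in which

(a) every chord of $Y$ is accepted at both terminals, on its own layer;

(b) whenever a chord $x\in U-Y$ belongs to a set $G_\pi$, the chord $a_\pi(x)$ exists and belongs to $F$.

PROOF: We break up $T$ by repeatedly deleting an edge from each component, in an order specified below. Each component has a set $S$ of terminals. Components without terminals are dropped, and those with one terminal are not broken further. The *blocks* of $S$ are its maximal intervals.

*The states.* With $S$ we keep a partition of the chords of $Y$ that leave $S$ into *loose ribbons*. Each has one foot, its near foot, within a block, and its other foot disjoint from $S$. The set $B_\pi$ is the union of

1. the chords of $U$ with both endpoints in one block;
2. the ranges of the bundles of $Y$ on layer $\pi$ that join two blocks;
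3. the ranges of the loose ribbons on layer $\pi$.

For the set of all terminals, this is the initial state. Every chord of $Y$ on layer $\pi$ with an endpoint in $S$ belongs to $B_\pi$, which gives (a).

Suppose that a deletion divides $S$ into nonempty sets $S^1$ and $S^2$. Divide each loose ribbon according to the blocks of $S^1$ and $S^2$ in which its chords end, and pass each part to the corresponding side.

The chords of $Y$ joining $S^1$ to $S^2$ form bundles between the new blocks. Cut these bundles wherever the depth changes, and on both sides of each chord outside $F$. The resulting *new ribbons* become loose ribbons of both sides. The set $G_\pi$ is exactly the union of the ranges of the new ribbons on layer $\pi$.

*The splits are valid.* Each block of a child lies in a block of $S$. Each ribbon used by a child either lies within one block of $S$ or is part of a ribbon used for $S$. This gives (S1). Lemma 9(c) gives (S2).

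For (S3), let $x\in B^1_\pi-G_\pi$ and $y\in B^2_\pi-G_\pi$. Then $x$ has no endpoint in $S^2$, and $y$ has none in $S^1$. If either lies within one block of its side, they do not cross.

Otherwise they lie in the ranges of ribbons $R^1$ and $R^2$, neither of them new. The feet of $R^1$ avoid $S^2$, whereas every chord of $R^2$ has an endpoint in $S^2$. By Lemma 2, no chord of $R^2$ ends in a foot of $R^1$. The same holds with the roles reversed, so the four feet are disjoint. Hence $x$ and $y$ cross only if the chords of $R^1$ cross those of $R^2$, which they do not.

*Property (b).* A chord $x\in G_\pi-Y$ lies in the range of a new ribbon. That ribbon has at least two chords, so it is contained in $F$. Its outermost chord contains $x$, and $x$ contains its innermost chord. It therefore includes $a_\pi(x)$.

*The size of the states.* Consider a tree with at least one edge and maximum degree at most 3. Suppose that it carries $m$ tokens, at most three per vertex. Some edge leaves at most $2m/3+1$ tokens on each side: take the edge from a weighted centroid to its heaviest branch.

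Use this rule in alternate rounds with two kinds of tokens. In odd rounds, place a token at one endpoint in $S$ of each loose ribbon. In even rounds, place a token at each incidence of the component with an edge already deleted.

A component incident with at most eight deleted edges yields components incident with at most nine after an odd round, and at most eight after the next even round. Thus $S$ is always an intersection of at most nine nodes of $T$ or their complements. It has $O(C)$ blocks, and there are $O(C^2)$ bundles between them.

All chords joining $S^1$ to $S^2$ leave the node below the deleted edge. Depth is monotone along a bundle, so properties (b) and (c) of Lemma 10 bound the number of new ribbons by $O(C^3)$.

The near feet of the loose ribbons on one layer are disjoint, by Lemma 2. Dividing them at the new block boundaries therefore adds only $O(C)$ ribbons. Over two rounds, a count of $m$ loose ribbons becomes at most $2m/3+O(C^3)$. The count is thus always $O(C^3)$. □

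The main result now follows by applying Lemma 10 with weights that record the *rejected* chords.

THEOREM 2: For every fixed $\epsilon\in(0,1/2]$ there is an $M$ for which the splitting algorithm, in $n^{O(M)}$ operations, returns a routing that leaves weight at most $(1+\epsilon)\mathrm{OPT}$ unrouted.

PROOF: Let $Y$ be an optimal routing. For a chord $c\in Y$ on layer $\pi$, put

$$\mu(c)=\sum_{x\in U-Y:\ a_\pi(x)=c}w(x).$$

Then $\mu(Y)\le2\,\mathrm{OPT}$. Apply Lemma 10 with $\delta=\epsilon/4$, so that $\mu(F)\le\epsilon\,\mathrm{OPT}$, and take the tree of splits from Lemma 11.

Each $c\in Y$ contributes $w(c)$ to its value. A chord $x\notin Y$ contributes at least $-w(x)$ if it belongs to some $G_\pi$, and at least 0 otherwise. By Lemma 11(b), the value is at least

$$w(Y)-\mu(F)\ge w(Y)-\epsilon\,\mathrm{OPT}.$$

The algorithm finds a tree of at least this value, and Lemma 1 completes the proof. □

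The proofs give $L=O(\epsilon^{-1}\log\epsilon^{-1})$, $v=2^{O(\Lambda\log\Lambda)}$ and $K=v\,2^{O(h)}$. Hence $M$ is at most doubly exponential in $O(\epsilon^{-1}\log\epsilon^{-1})$.

## 4. APPLICATIONS

### 4.1. Circle Graphs and Book Embeddings

A circle graph is the crossing graph of a set of chords. A chord representation can be found in polynomial time [14], and the sets of chords that can be routed are exactly those that induce bipartite subgraphs.

COROLLARY 1: The minimum weight odd cycle transversal problem has a polynomial-time approximation scheme on circle graphs with nonnegative vertex weights.

Now let the vertices of a graph be placed along a line in a prescribed order. Replace each vertex by consecutive terminals, one for each incident edge, ordered so that these edges do not cross one another. All other crossings are unchanged. This gives the following result for the two-page deletion problem of [3].

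COROLLARY 2: Given a graph with a fixed vertex order and nonnegative edge weights, the problem of deleting a minimum weight set of edges so that the rest embed in two pages has a polynomial-time approximation scheme.

### 4.2. Via Minimization

In topological via minimization, all nets must be routed, and a wire may change layers at a via. Wire widths and region capacities are ignored. Suppose that there are two layers, that every net has two terminals on the boundary of a simply connected region, and that terminals are accessible on both layers. Then the minimum number of vias equals the minimum number of nets whose removal makes the crossing graph bipartite. Indeed, any routing of some of the nets extends to all of them with one via for each remaining net [11].

COROLLARY 3: Under these assumptions, two-layer topological via minimization has a polynomial-time approximation scheme.

### 4.3. Nets with More Terminals

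Suppose that the nets are disjoint sets of between 2 and $r$ terminals on the boundary of a disc. Two nets can share a layer if their terminals do not interleave. Each net is either routed wholly on one layer or left unrouted.

THEOREM 3: For fixed $r$ and $\epsilon>0$, the minimum weight of nets left unrouted on two layers can be approximated within $1+\epsilon$ in polynomial time.

PROOF: Represent a net with $s$ terminals by the $s-1$ chords that join its consecutive terminals, each carrying the weight of the net. Replace each interior terminal by two adjacent points, so that these chords have disjoint spans. Two nets interleave exactly when a chord of one crosses a chord of the other.

Modify the algorithm so that the two points of a terminal are never separated. A terminal is accepted, and earns the weight of its net, if some $B_\pi$ contains all chords at that terminal.

The weight of every chord at an accepted terminal is subtracted once. A proper subset of the vertices of a path meets at least as many edges as it has vertices. Hence a net contributes positively only if all its terminals are accepted, and it then contributes exactly its weight. In that case (S2) puts all its chords on one layer. The proof of Lemma 1 shows that these nets form a feasible solution whose weight is at least the value of the tree.

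For the guarantee, let $Y$ consist of the chords of the nets in an optimal solution, and define $\mu$ as before. Now $\mu(Y)\le2(r-1)\mathrm{OPT}$. Apply Lemma 10 with $\delta=\epsilon/(4r)$, where we may assume $\epsilon\le1/2$.

In $T$, move the second point of each doubled terminal to the leaf of its first point. Each node changes in at most $2C$ points, all next to its boundary. Properties (a)–(c) therefore hold with $3C$ in place of $C$.

The proof of Lemma 11 applies to this tree, since a leaf carries at most two tokens. Every routed net contributes its weight, and the other nets contribute at least $-\mu(F)\ge-\epsilon\,\mathrm{OPT}$ in total. □

## 5. SUMMARY

We have shown that, for nets with a bounded number of terminals on the boundary of a disc, the weight left uncovered by two planar layers can be approximated arbitrarily well in polynomial time. The algorithm lets the two ends of a chord be decided separately. The decomposition theorem confines the resulting error to a small fraction of the weight that an optimal solution already rejects.

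The exponent in the running time is far too large for practical use, and we do not know whether time $f(\epsilon)n^{O(1)}$ is possible. With four or more layers, no finite ratio is achievable unless P = NP, because deciding whether all two-terminal nets can be routed is NP-complete [16]. We leave open the case of three layers and the case of nets with an unbounded number of terminals.
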